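# The Worst-Case Regret of Hawkes-Structured Networks for Market Making under Regime Switching

Claude

*Autonomous unpublished manuscript*

## Abstract

A market maker facing self-exciting order flow must compress its history. The Hawkes-Structured Network of Acero, Plank and Zhang does so with $p$ exponential filters and a nonlinear readout. We determine, up to constants, how well this architecture can perform when an exponential Hawkes kernel switches between two hidden regimes. We assume bounded inventory, exponential fill probabilities, no price impact and a mild interiority condition on the quotes. For a $\Lambda$-Lipschitz readout, the worst-case regret over a horizon $T\gtrsim\min\{p,\log\Lambda\}$ is of order

$$
\frac{T}{\min\{p,\log\Lambda\}},
$$

even if the decay rates, event buffer and readout are tuned to the true model. The case $\Lambda=\infty$ covers all measurable readouts at infinite precision. By contrast, one filter per side and one nonlinear recurrent state give bounded regret. The hard instances are weakly exciting and switch slowly. The main tool shows that $p$ exponential sums do not determine $2p$ separated random event times even approximately, uniformly in the decay rates.

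**Keywords:** market making, Hawkes process, regime switching, lower bounds, Hawkes-Structured Network

## 1 Introduction

A market maker (MM) chooses bid and ask quotes to balance spread income against inventory risk [2, 8]. Good quotes depend on a forecast of market orders. When orders follow a Hawkes process, this forecast involves their whole history, which a practical policy has to summarize.

Acero, Plank and Zhang [1] introduced the Hawkes-Structured Network (HSN) for this purpose. It applies $p$ learnable exponential filters per side to the last $L$ orders and passes the result to a neural network. For a fixed completely monotone kernel, they bound the regret of exponentially filtered policies by the square root of a kernel approximation error.

They also motivate HSN by regime changes, and report good results when a hidden Markov chain drives the kernel. Their theorem does not cover this case. One might expect it to extend, at least when every regime has an exponential kernel with the same decay rate. The kernel approximation error is then zero with a single filter.

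**Our work.** We show that this extension fails and find the rate that replaces it. We work with two regimes, bounded inventory, exponential fills, no price impact and an interiority condition (Assumption 1).

- We prove that no measurable decoder locates $2p$ separated random events from $p$ exponential filters, whatever the decay rates (Proposition 1).
- We show that, over long horizons, the best policy with $p$ filters and a $\Lambda$-Lipschitz readout has worst-case regret of order $1/\min\{p,\log\Lambda\}$ per unit time (Theorem 1). Guaranteeing regret $\varepsilon$ per unit time thus needs $\Omega(1/\varepsilon)$ filters *and* a Lipschitz constant $e^{\Omega(1/\varepsilon)}$.
- We show that on the hard instances, which depend on $p$ and $\Lambda$, such policies reduce the regret of a memoryless policy by at most a constant factor. One nonlinear recurrent state makes the regret bounded (Proposition 2).

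## 2 Related Work

**Markovian approximation.** Exponential sums are a standard way to approximate Volterra dynamics [3], and filter banks are used for Hawkes control in [1, 5]. The closest lower bound we know is due to Song [18]. It gives forecast error $e^{-\Theta(\sqrt p)}$ for power-law memory with $p$ linear states and a linear readout. Its Hankel-rank argument does not apply to nonlinear readouts of point processes, which can recover $p$ event times exactly. Siems et al. [17] show that certain linear recurrent representations of beliefs are numerically unstable. Our bound also holds in exact arithmetic.

**Hidden regimes.** Cohen and Elliott [7] derive the finite-dimensional filter for Markov-modulated self-exciting processes. Market making with hidden regimes is studied through stochastic control in [6] and through reinforcement learning in [14]. We know of no earlier regret lower bound for exponentially filtered policies in this setting.

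**Memory and sketching.** Sharan, Kakade, Liang and Valiant [16] show that the last $\ell$ observations predict an $n$-state hidden Markov model with average relative entropy error $(\log n)/\ell$. Our upper bound adapts their idea. Their matching lower bound concerns predictors that see only a window, whereas exponential filters can see the whole past.

Our use of random signs follows the gap-Hamming lower bounds for streaming algorithms [10, 11]. Those arguments count bits. Proposition 1 replaces this count for real-valued features. Its proof uses classical facts about Chebyshev systems [13], and its determinant estimate was suggested by the non-collision formula for drifted Brownian motions [4].

## 3 Main Theoretical Results

### 3.1 Market making with a regime-switching kernel

We use a one-mode, symmetric version of the regime-switching environment of [1].

Market orders arrive at times $\tau_1<\tau_2<\cdots$ on sides $c_j\in\{+,-\}$, which we identify with $\pm1$. Set $\tau_0=0$, let $M^\pm$ be the counting processes, and put

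$$
Y_t^c=\int_{[0,t]}e^{-(t-s)}\,dM_s^c,\qquad \bar Y=Y^++Y^-,\qquad \bar M=M^++M^-.
$$

An unobserved Markov chain $Z$ on $\{0,1\}$ starts uniformly and switches at rate $r$. Given $Z$, side $c$ has intensity $1+\alpha_{Z_t}Y^c_{t-}$. Fix $\rho\in(0,1)$ and $\bar r>0$, and let

$$
\mathcal G=\{g=(\alpha_0,\alpha_1,r):\ 0\le\alpha_0\le\alpha_1\le\rho,\ 0\le r\le\bar r\}.
$$

Let $m_t$ be the probability that $Z_t=1$ given the orders up to $t$. The observed intensities are $\lambda_t^c=1+(\alpha_0+(\alpha_1-\alpha_0)m_{t-})Y_{t-}^c$. Bayes' rule gives the standard filter (cf. [7]), with $m_0=1/2$:

$$
dm_t=r(1-2m_t)\,dt+\sum_c\frac{(\alpha_1-\alpha_0)m_{t-}(1-m_{t-})Y^c_{t-}}{\lambda_t^c}\,(dM_t^c-\lambda_t^c\,dt).\tag{1}
$$

The midprice is $S=S_0+\sigma W$, where $W$ is an independent Brownian motion. The inventory $Q$ starts at zero and lies in $\mathcal Q=\{-\bar q,\dots,\bar q\}$, with $\bar q\ge1$.

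At time $\tau_j$ the MM chooses spreads $\delta_j^\pm\in[\underline\delta,\bar\delta]$, where $0<\underline\delta<\bar\delta$. If the next order has side $c$ and $Q-c\in\mathcal Q$, it is filled with probability $e^{-k\delta_j^c}$, using independent randomness. A fill earns $\delta_j^c$ and moves $Q$ to $Q-c$.

Let $\Pi$ consist of the policies for which $\delta_j$ is a Borel function of the orders so far, $Q_{\tau_j}$ and $S_{\tau_j}$. Since $\int Q\,dS$ is a martingale, the objective of [1] becomes

$$
J_T^g(\pi)=\mathbb E\Big[\text{spreads earned by time }T-\gamma\int_0^TQ_t^2\,dt-\kappa Q_T^2\Big].
$$

Here $k,\gamma,\kappa>0$. The regret is $\operatorname{Reg}_T^g(\pi)=\sup_\Pi J_T^g-J_T^g(\pi)$.

We exclude the case in which every optimal Poisson quote is at a constraint. Define

$$
\varphi(\xi)=\max_{\delta\in[\underline\delta,\bar\delta]}e^{-k\delta}(\delta+\xi).
$$

Under Poisson flow, the relative value $V^0:\mathcal Q\to\mathbb R$ satisfies $V^0(0)=0$ and, for some constant $\Gamma$,

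$$
-\gamma q^2+\sum_{c:\,q-c\in\mathcal Q}\varphi\big(V^0(q-c)-V^0(q)\big)=\Gamma,\qquad q\in\mathcal Q.\tag{2}
$$

It exists and is unique by Lemma 2(a) below, and is therefore even.

**Assumption 1.** For some $q,c$ with $q,q-c\in\mathcal Q$, the number $\delta^0=1/k-V^0(q-c)+V^0(q)$ lies in $(\underline\delta,\bar\delta)$.

**Example 1.** Assumption 1 holds for the trading parameters of [1], namely $k=10$, $\gamma=0.1$, $\bar q=5$ and $[\underline\delta,\bar\delta]=[0.005,0.3]$.

To see this, put $v_q=V^0(q)-V^0(q+1)$ for $0\le q\le4$, and $v_5=0$. Equation (2) at zero and at a maximizer of $V^0$ gives $2\varphi(-v_0)=\Gamma\le2\varphi(0)$, so $v_0\ge0$. Suppose $v_0\ge0.2$. Then $\Gamma<0.01$. For $x\ge0$ we have $\varphi(x)\ge0.95x$ and $\varphi(-x)\ge-0.05x$, so

$$
0.95\,v_{q-1}\le0.01+0.1q^2+0.05\max(v_q,0),\qquad 1\le q\le5.
$$

Iterating down from $q=5$ gives $v_0<0.15$, a contradiction. Hence $\delta^0=0.1+v_0$ is interior at $q=0$.

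### 3.2 Regret with exponentially filtered policies

Given a buffer length $L\in\mathbb N\cup\{\infty\}$ and rates $\beta_i^c>0$, the HSN features are

$$
h_i^c(\tau_j)=\sum_{l:\ j-L<l\le j,\ c_l=c}e^{-\beta_i^c(\tau_j-\tau_l)},\qquad i=1,\dots,p.
$$

Let $\Pi_{p,\Lambda}$ consist of all policies $\delta_j=\Phi(\tau_j,S_{\tau_j},Q_{\tau_j},h(\tau_j))$ with $\Phi$ Borel and $\Lambda$-Lipschitz in $h$ for the sup norm. The buffer length and rates are arbitrary, and the filter amplitudes of [1] are absorbed into $\Phi$. When $\Lambda=\infty$, only measurability is required.

#### 3.2.1 Information lost by the filters

**Proposition 1.** *Let $I_1,\dots,I_{2p}$ be unit intervals whose centers satisfy $o_{i+1}-o_i\ge2$ and $\sum_i(o_{i+1}-o_i)^2\le Gp$. Let $x$ be uniform on $\prod_iI_i$. For $\beta_1>\dots>\beta_p>0$, set*

$$
H(x)=\Big(\sum_{i=1}^{2p}e^{-\beta_jx_i}\Big)_{j\le p}.
$$

*Then, for every Borel map $\Psi:\mathbb R^p\to\mathbb R^{2p}$ and every $\eta>0$,*

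$$
\mathbb P\big(|x-\Psi(H(x))|\le\eta\sqrt p\,\big)\le(C_G\eta)^p,
$$

*where $|\cdot|$ is the Euclidean norm and $C_G$ depends only on $G$.*

*Proof.* **Step 1: a determinant estimate.** Put $a=-\beta$ and $D(y)=\det(e^{a_jy_i})_{i,j\le p}$ for $y_1<\dots<y_p$. Factoring out $e^{a_1y_i}$ and subtracting consecutive rows gives

$$
D(y)=e^{a_1\sum_iy_i}\prod_{j\ge2}(a_j-a_1)\int_{y_1<z_1<y_2<\dots<z_{p-1}<y_p}\det\big(e^{(a_{j+1}-a_1)z_i}\big)_{i,j<p}\,dz.
$$

Marginals of log-concave functions are log-concave [15]. By induction, $D$ is positive and $f(y)=\log D(y)-\langle a,y\rangle$ is concave.

Expanding the determinant shows that $f(y+ua)\to0$ as $u\to\infty$. A concave function on a half-line with a finite limit is nondecreasing, so $\langle a,\nabla f\rangle\ge0$. The identity $\Delta D=|a|^2D$ then gives

$$
|\nabla f|^2\le|\nabla f|^2+2\langle a,\nabla f\rangle=-\Delta f.
$$

The Harish-Chandra–Itzykson–Zuber formula [9] states that $D(y)/\prod_{i<j}(y_j-y_i)$ is a positive constant times the Haar integral $\int_{U(p)}\exp(\sum_{i,j}y_ia_j|u_{ij}|^2)\,du$. This integral is log-convex in $y$. Therefore

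$$
|\nabla f(y)|^2\le-\Delta\sum_{i<j}\log(y_j-y_i)=\sum_{i\ne j}(y_i-y_j)^{-2}.
$$

In particular, $f$ is $2\sqrt p$-Lipschitz on the convex set where all gaps are at least one, whatever the rates.

**Step 2: comparing Jacobians.** Cut $I_i$ into $\nu_i$ equal pieces, where $\nu_i=\lfloor\beta_i\rfloor+1$ for $i\le p$ and $\nu_i=1$ otherwise. Fix one of the resulting closed boxes $B$, and put

$$
\mu=\max_{|A|=p}\ \min_{x\in B}D(x_A),
$$

where $A\subset\{1,\dots,2p\}$. We claim that for all such $A$ and all $y\in B$,

$$
D(y_A)\prod_{i\notin A}\nu_i\le e^{(3+2\sqrt G)p}\mu.\tag{3}
$$

Write $A=\{s_1<\dots<s_p\}$, and let $l$ be the least index outside $A$. Define $A'$ by $s_i'=s_i=i$ for $i<l$ and $s_i'=s_i-1$ for $i\ge l$. For any $x\in B$ we have $|y_A-x_{A'}|\le(1+\sqrt G)\sqrt p$. Step 1 gives

$$
\log\frac{D(y_A)}{D(x_{A'})}=f(y_A)-f(x_{A'})+\sum_{i=1}^p\beta_i(x_{s_i'}-y_{s_i})\le2(1+\sqrt G)p+p-\sum_{i=l}^p\beta_i.
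$$

Since $\sum_{i\notin A}\log\nu_i\le\sum_{i=l}^p\beta_i$, this proves (3).

**Step 3: comparing volumes.** On a fiber of $H$ in $B$, maximize $\sum_ie^{-\beta_0x_i}$ for some $\beta_0>\beta_1$. At most $p$ coordinates of a maximizer are interior. Otherwise Step 1 in dimension $p+1$ and the inverse function theorem would give a larger value.

Thus $H(B)$ is covered by the images of the at most $8^p$ faces of dimension $p$. The face with free coordinates $A$ has volume $|B|\prod_{i\notin A}\nu_i$. On it, $H$ has absolute Jacobian $bD(y_A)$, where $b=\prod_j\beta_j$. By (3),

$$
|H(B)|\le8^pe^{(3+2\sqrt G)p}\,b\mu|B|.
$$

Let $A$ attain $\mu$. The map $x\mapsto(H(x),x_{A^c})$ has absolute Jacobian at least $b\mu$ on $B$. It is also injective. Indeed, if $x_{A^c}=x'_{A^c}$, then $H(x)-H(x')$ is a matrix applied to $x_A-x_A'$. By multilinearity, the determinant of this matrix is $\pm b$ times an average of positive values of $D$.

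This map sends $E=\{x\in B:|x-\Psi(H(x))|\le\eta\sqrt p\}$ into

$$
\{(h,z):h\in H(B),\ |z-\Psi(h)_{A^c}|\le\eta\sqrt p\,\}.
$$

A ball of radius $\eta\sqrt p$ in $\mathbb R^p$ has volume at most $(\sqrt{2\pi e}\,\eta)^p$. Hence $b\mu|E|\le|H(B)|(\sqrt{2\pi e}\,\eta)^p$, so $|E|\le(C_G\eta)^p|B|$. Summing over boxes completes the proof. ∎

#### 3.2.2 Regret of the best filtered policy

From now on, $C$ denotes a large constant that may change from line to line. It depends only on $k,\underline\delta,\bar\delta,\bar q,\gamma,\kappa,\rho$ and $\bar r$. The next two results are proved in Section 4.

**Theorem 1.** *Suppose Assumption 1 holds. Let $p\ge1$, $\Lambda\in[e,\infty]$ and $d=\min\{p,\log\Lambda\}$. For all $T\ge Cd$,*

$$
\frac{T}{Cd}\ \le\ \sup_{g\in\mathcal G}\ \inf_{\pi\in\Pi_{p,\Lambda}}\operatorname{Reg}_T^g(\pi)\ \le\ \frac{CT}{d}.
$$

*The lower bound holds for a model $g=(0,\alpha,r)$ that is independent of $T$, with $\alpha^2$ and $r$ of order $1/d$.*

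**Proposition 2.** *Let $g\in\mathcal G$ and $T>0$.*

*(a) Some policy depending only on $(Q,Y^+,Y^-,m)$ has regret at most $C$. If $\alpha_0=\alpha_1$, it belongs to $\Pi_{1,\infty}$.*

*(b) Some policy depending only on $Q$ has regret at most $C(1+\alpha_1^2T)$.*

#### 3.2.3 Insights for policy design

The loss in Theorem 1 is a limit of the representation, so training cannot remove it. Evidence about the regime comes partly from the number of close *pairs* of orders, accumulated over a long period. A linear filter sums contributions of single orders, and the proof shows that the readout cannot reconstruct the pair statistic afterwards.

More filters help only if the readout becomes exponentially steep. For a multilayer perceptron with 1-Lipschitz activations, the largest filter amplitude times the product of the layer norms must reach $e^{\Omega(1/\varepsilon)}$ to guarantee regret $\varepsilon$ per unit time.

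Proposition 2(a) suggests a remedy. The recursion (1) multiplies a filter output by the incoming order flow before accumulating it. A single such state, placed after the filters, gives bounded regret.

## 4 Proof of the Regret Bounds

### 4.1 From prediction error to regret

**Lemma 1.** *There is $\vartheta>0$, depending only on $\rho$, such that every order flow started empty with intensities at most $1+\rho Y^c_{t-}$ satisfies*

$$
\mathbb Ee^{\vartheta\bar Y_t}\le C,\qquad \mathbb Ee^{\vartheta(\bar M_{t+u}-\bar M_t)}\le Ce^{Cu}.
$$

*Proof.* Choose $0<\vartheta\le b$ with $\rho(e^{b+\vartheta}-1)<b$. For $\vartheta'\in\{0,\vartheta\}$, the drift of $e^{b\bar Y+\vartheta'\bar M}$ is at most its value times

$$
-b\bar Y+(2+\rho\bar Y)(e^{b+\vartheta'}-1)\le C-\bar Y/C.
$$

For $\vartheta'=0$ the drift is thus at most $C-e^{b\bar Y}$, and localization gives $\mathbb Ee^{b\bar Y_t}\le C$. Taking $\vartheta'=\vartheta$ from time $t$ onward gives the second bound. ∎

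A *flow model* is a pair of intensities that are Borel functions of time and past orders, with $1\le\lambda_t^c\le1+3Y_{t-}^c$. Write $\mathbb E_j$ for expectation given the first $j$ orders. Let $K_j$ be the corresponding law of the next waiting time $X$ and side $c$. The time $X$ is stochastically dominated by an exponential variable of rate two.

For such a law $K$ and a bounded function $v$ of $(X,c)$ with values in $\mathbb R^{\mathcal Q}$, define

$$
\xi^c(q)=\mathbb E_K[v(q-c)-v(q)\mid c],\qquad(\mathcal B^Kv)(q)=\mathbb E_K[v(q)-\gamma q^2X]+\sum_cK(c)\varphi(\xi^c(q)).
$$

Sums of this kind run over the sides with $q-c\in\mathcal Q$. The operator $\mathcal B^K$ maximizes the one-step reward plus continuation value. We write $\|v\|=\max v-\min v$ and $\operatorname{kl}(a,b)=a\log(a/b)-a+b$. Note that $\operatorname{kl}(a,b)\le(a-b)^2$ when $b\ge1$.

The maximizer $\delta(\xi)$ in the definition of $\varphi$ is the point of $[\underline\delta,\bar\delta]$ nearest to $1/k-\xi$. Hence $\varphi'(\xi)=e^{-k\delta(\xi)}$ is Lipschitz. The gap $\mathsf g(\xi,\delta)=\varphi(\xi)-e^{-k\delta}(\delta+\xi)$ satisfies

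$$
\mathsf g(\xi,\delta)\ge\tfrac k2e^{-k\bar\delta}(\delta-\delta(\xi))^2,\qquad \mathsf g(\xi,\delta(\hat\xi))\le k(\xi-\hat\xi)^2.\tag{4}
$$

The first bound follows by integrating $\partial_\delta\mathsf g=ke^{-k\delta}(\delta-1/k+\xi)$. The second follows from $\mathsf g(\xi,\delta(\hat\xi))\le(\xi-\hat\xi)(\varphi'(\xi)-\varphi'(\hat\xi))$.

**Lemma 2.** *(a) Each flow model has a unique uniformly bounded family of functions $V_j$ of the first $j$ orders such that $V_j(0)=0$ and $V_j=\mathcal B^{K_j}V_{j+1}$ modulo constant vectors. Moreover $\|V_j\|\le C$, and $V_j$ depends on the history only through the law of the future waiting times and sides.*

*Define $\xi_j^c$ from $(K_j,V_{j+1})$. The greedy quotes are $\delta_j^{*c}(q)=\delta(\xi_j^c(q))$, and the one-step loss is*

$$
A_j(q,\delta)=\sum_cK_j(c)\,\mathsf g(\xi_j^c(q),\delta^c)\in[0,C].
$$

*(b) For $g\in\mathcal G$ and $\pi\in\Pi$,*

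$$
\Big|\operatorname{Reg}_T^g(\pi)-\mathbb E\sum_{\tau_j\le T}A_j(Q_{\tau_j},\delta_j)\Big|\le C.
$$

*(c) Under $g\in\mathcal G$, the greedy quotes $\hat\delta_j$ of any flow model $\hat\lambda$ satisfy*

$$
\mathbb E\sum_{\tau_j\le T}\max_qA_j(q,\hat\delta_j(q))\le C+C\,\mathbb E\int_0^T\sum_c\operatorname{kl}(\lambda_t^c,\hat\lambda_t^c)\,dt.
$$

*Proof.* Call a stochastic matrix on $\mathcal Q$ a *$c$-matrix* if it moves $q$ to $q-c$ with probability in $[e^{-k\bar\delta},e^{-k\underline\delta}]$ whenever $q-c\in\mathcal Q$, and otherwise stays. Then

$$
\mathcal B^Kv-\mathcal B^Kv'=\mathbb E_K[P_c(v-v')],\tag{5}
$$

where the move probabilities of the $c$-matrix $P_c$ are difference quotients of $\varphi$.

Run two chains through the same sequence of such matrices. At each step before they meet, one can move toward the other while the other stays. They therefore meet within $2\bar q$ steps with probability at least $1/C$. It follows that, for some $\varrho<1$, every such product satisfies

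$$
\|P_1\cdots P_iv\|\le C\varrho^i\|v\|.\tag{6}
$$

(a) Iterate the operators backward from $V_n=0$. Since $\|\mathcal B^K0\|\le C$, (5) with $v'=0$ and (6) bound the iterates uniformly. They also show that iterations started at $n$ and at $n'>n$ differ at step $j$ by at most $C\varrho^{n-j}$. The normalized limit has the stated properties, and the same contraction gives uniqueness.

(b) This is the usual performance-difference argument [12]. Let $j_T$ index the first order after $T$. The conditional mean reward of step $j$, plus the conditional mean of $V_{j+1}(Q_{\tau_{j+1}})$, equals

$$
V_j(Q_{\tau_j})+(\mathcal B^{K_j}V_{j+1})(0)-A_j(Q_{\tau_j},\delta_j).
$$

Sum over $j<j_T$. The middle term does not depend on the policy. The boundary values, terminal penalty and overshoot past $T$ contribute $O(1)$ in expectation. Finally, the greedy policy has $A_j=0$.

(c) Put $F_j=V_j-\hat V_j$ and $e_j=\mathcal B^{K_j}\hat V_{j+1}-\mathcal B^{\hat K_j}\hat V_{j+1}$. Iterating (5) gives, modulo constants,

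$$
F_j=\sum_{i\ge0}\mathbb E_j[P_{j+1}\cdots P_{j+i}\,e_{j+i}],\tag{7}
$$

where $P_l$ is a $c_l$-matrix determined by the first $l$ orders.

Let $\varepsilon_j=\min\{1,\operatorname{KL}(K_j\|\hat K_j)\}$. Squared Hellinger distance is bounded by relative entropy, so Cauchy–Schwarz gives

$$
\|e_j\|\le C\int(1+X)\,|dK_j-d\hat K_j|\le C\sqrt{\varepsilon_j}.
$$

Apply (4), Pinsker's inequality conditionally on $c$, and the chain rule for relative entropy. Together with (6) and (7), they yield

$$
A_j(q,\hat\delta_j(q))\le C\varepsilon_j+C\,\mathbb E_j\|F_{j+1}\|^2\le C\sum_{i\ge0}\varrho^i\,\mathbb E_j\varepsilon_{j+i}.
$$

Now $\sum_{j<j_T}\varepsilon_{j+i}\le i+\sum_{j<j_T}\varepsilon_j$, and

$$
\operatorname{KL}(K_j\|\hat K_j)=\mathbb E_j\int_{\tau_j}^{\tau_{j+1}}\sum_c\operatorname{kl}(\lambda_t^c,\hat\lambda_t^c)\,dt.
$$

The integral from $T$ to $\tau_{j_T}$ has mean at most $C\,\mathbb E\bar Y_T^2\le C$. This proves (c). ∎

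*Proof of Proposition 2.* By (1), the law of the future is determined by $(Y^+,Y^-,m)$, and by $(Y^+,Y^-)$ alone when $\alpha_0=\alpha_1$. Lemma 2(b) for the greedy policy gives (a). Lemma 2(b) and (c) with $\hat\lambda^c=1$, together with Lemma 1, give (b). ∎

### 4.2 The lower bound

We show that a greedy quote is sensitive to $m$, and then construct histories with equal features but different values of $m$. Throughout, $g=(0,\alpha,r)$ with $r\le\alpha$, and $(q,c)$ is the pair from Assumption 1. By (1), if $(t,u]$ contains at most $i$ orders, then

$$
|m_u-m_t|\le\alpha(u-t)+\alpha(i+1)(\bar Y_t+i).\tag{8}
$$

**Lemma 3.** *There is an affine function $a:\mathbb R^2\to\mathbb R$, independent of $\alpha$ and $r$, with $a(1,1)\ne a(0,0)$ and the following property. For each $y$ there is $C_y$ such that, whenever $\alpha\le1/C_y$ and $\bar Y_{\tau_j}\le y$,*

$$
\big|\delta_j^{*c}(q)-\delta^0-\alpha\,m_{\tau_j}a(Y_{\tau_j})\big|\le C_y\alpha^2.
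$$

*Proof.* Abbreviate $Y_j=Y_{\tau_j}$, $m_j=m_{\tau_j}$ and $y_j=1+\bar Y_j$. Note that $y_{j+i}\le y_j+i$. By (8), the density of $K_j$ at $(x,\pm)$ is

$$
e^{-2x}\Big[1+\alpha m_j\big(Y_j^\pm e^{-x}-\bar Y_j(1-e^{-x})\big)+O(\alpha^2y_j^2)\Big],
$$

uniformly in $x$. Up to $O(\alpha^2y_j^2)$, it follows that

$$
\mathbb E_jX=\tfrac12-\tfrac16\alpha m_j\bar Y_j,\qquad K_j(+)=\tfrac12+\tfrac16\alpha m_j(Y_j^+-Y_j^-).
$$

Apply (7) with $\hat\lambda^\pm=1$. With $\chi(i)=i^2$ and a fixed vector $\psi$, we obtain

$$
e_j=\alpha m_j\mathcal E(Y_j)+O(\alpha^2y_j^2),\qquad\mathcal E(Y)=\tfrac\gamma6\bar Y\chi+(Y^+-Y^-)\psi.
$$

Thus $\|F_j\|\le C\alpha y_j^2$. Let $P_\pm^0$ be the transition matrices of the greedy Poisson policy. Since $\varphi'$ is Lipschitz, $P_{j+1}=P_{c_{j+1}}^0+O(\alpha y_j^2)$. The total variation distance from $K_j$ to its Poisson counterpart is also $O(\alpha y_j^2)$.

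By (7),

$$
\mathbb E_j[F_{j+1}\mid c_{j+1}=c]=\sum_{i\ge1}\mathbb E_j[P_{j+2}\cdots P_{j+i}\,e_{j+i}\mid c_{j+1}=c].
$$

In term $i$, replace $e_{j+i}$ by $\alpha m_j\mathcal E(Y_{j+i})$, using (8). Then replace the matrices one at a time by their Poisson versions. Finally replace the law of the next $i$ orders by the Poisson law. The conditioning event has probability at least $1/(2+y)$, and differences of stochastic matrices annihilate constants. By (6), the total error in term $i$ is therefore at most $C_y\alpha^2i^C\varrho^i$.

The sum thus equals $\alpha m_ju_{Y_j}+O_y(\alpha^2)$ modulo constants, where

$$
u_Y=\sum_{i\ge1}\mathbb E^{\rm Poi}\big[P^0_{c_{j+2}}\cdots P^0_{c_{j+i}}\mathcal E(Y_{j+i})\ \big|\ Y_j=Y,\ c_{j+1}=c\big]
$$

is affine in $Y$. Since $\delta^0$ is interior, the expansion holds with $a(Y)=u_Y(q)-u_Y(q-c)$.

It remains to prove $a(1,1)\ne a(0,0)$. Under Poisson flow, sides and times are independent and $\mathbb Ee^{-X}=2/3$. With $\bar P=(P_+^0+P_-^0)/2$, this gives

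$$
u_{(1,1)}-u_{(0,0)}=\tfrac{2\gamma}9\,w,\qquad w=(I-\tfrac23\bar P)^{-1}\chi.
$$

The vector $w$ is even. Suppose it is nonincreasing on a maximal interval $[i,l]\subset[0,\bar q]$ with $i<l$. Then $i$ is a local maximum and $l$ a local minimum of $w$. The equation for $w$ gives $w(i)\le3i^2<3l^2\le w(l)$, a contradiction. So $w$ is strictly increasing on $[0,\bar q]$, and $w(q)\ne w(q-c)$. ∎

Below, the *age* of an order is $t$ minus its arrival time.

**Lemma 4.** *There are positive constants $G\in\mathbb N$, $C_0$, $\theta$, $y$ and $\epsilon$ with the following property. For a sufficiently large integer $n$, put*

$$
N=Gn,\qquad\alpha^2=\theta/N,\qquad r=C_0\alpha^2.
$$

*Fix $t\ge2N$, $L'\in\{0,1,\dots,\infty\}$ and $n$ distinct positive rates, which define $H$ as in Proposition 1. There are random histories $\omega,\omega'$ on $[0,t]$, each within total variation $1/512$ of the true law, such that with probability at least $1/128$:*

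1. *$\omega'$ arises from $\omega$ by moving $2n$ orders of side $+$ from ages $x_i$ to ages $x_i'$, all in $[N,2N]$, without changing the rank of any order;*
2. *$H(x)=H(x')$, and either all or none of these orders are among the last $L'$;*
3. *$\bar Y_t,\bar Y_t'\le y$ and $|m_t-m_t'|\ge\epsilon$.*

*Proof.* Put $s=t-2N$. Let $\omega$ follow the true law up to $s$, and have Poisson arrivals of rate one per side afterwards. By Lemma 1, its relative entropy with respect to the true law is at most $C\alpha^2N=C\theta$. Pinsker's inequality gives the total variation bound for small $\theta$.

**Step 1: resampling.** Divide the ages $[N,2N]$ into consecutive cells of length four. Call a cell with center $o$ *good* if it contains exactly two orders, both of side $+$, placed as follows:

- a *free* order within distance $1/2$ of $o$;
- an *anchor* at $o+\sigma l$, with $\sigma\in\{\pm1\}$ and $l\in(1/2,1]$.

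Cells are good independently with probability $e^{-8}$, so the gaps between good cells are geometric. Take $G\ge256e^{16}$. By Markov's inequality, with probability at least $1/2$ there are at least $4n$ good cells and the first $4n$ centers have squared gaps summing to at most $Gn$. Off this event, set $\omega'=\omega$.

On this event, either the youngest $2n$ of these cells lie wholly among the last $L'$ orders, or the other $2n$ lie wholly outside them. Select the corresponding group. Condition on everything except its free ages $x_i$ and signs $\sigma_i$, which remain independent and uniform.

Draw $x'$ from the conditional law of $x$ given $H(x)$, using fresh randomness, and keep the signs. This defines $\omega'$, which has the same law as $\omega$. Properties 1 and 2 hold. Given the fresh randomness, $x'$ is a function of $H(x)$. By Proposition 1 with $\eta=1/(2C_G)$, we have $|x-x'|\ge\eta\sqrt n$ with conditional probability at least $1/2$.

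**Step 2: the pair statistic changes.** Let

$$
U_u=\sum_\pm\int_{(s,u]}Y^\pm_{v-}\,(dM_v^\pm-dv).
$$

Then $U_t$ is a sum of single-order terms and of terms $e^{-|\tau-\tau'|}$ over same-side pairs. It therefore has the form $B_1(x)+B_2(\sigma)+\sum_i\sigma_ib_i(x)$, where

$$
b_i(x)=\frac12\sum_j\big(e^{-|x_j-o_i-l_i|}-e^{-|x_j-o_i+l_i|}\big).
$$

We have $\partial_ib_i=e^{-l_i}\cosh(x_i-o_i)\ge e^{-1}$, and $|\partial_jb_i|\le e^{3/2-4|i-j|}$ for $j\ne i$. The off-diagonal row and column sums are below $0.17$. Hence $|b(x)-b(x')|\ge|x-x'|/6$.

For any $z\in\mathbb R$ and any vector $v$, symmetry and the Paley–Zygmund inequality give $\mathbb P(|z+\langle\sigma,v\rangle|\ge|v|/2)\ge3/32$. The signs are independent of $(x,x')$, so

$$
\mathbb P\big(|U_t-U_t'|\ge\eta\sqrt n/12\big)\ge3/128.\tag{9}
$$

**Step 3: the posterior changes.** Up to time $s$, (1) and Lemma 1 give

$$
\frac d{du}\mathbb E(2m_u-1)^2\le-4r\,\mathbb E(2m_u-1)^2+C\alpha^2.
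$$

Thus $\mathbb E(2m_s-1)^2\le C/C_0$. The log-odds $\ell=\log(m/(1-m))$ satisfy, pathwise,

$$
\ell_u=\ell_s+\alpha U_u-2r\int_s^u\sinh\ell_v\,dv-\mathcal R_u,
$$

where

$$
\mathcal R_u=\sum_\pm\int_{(s,u]}\big(\alpha Y^\pm_{v-}-\log(1+\alpha Y^\pm_{v-})\big)\,dM_v^\pm
$$

is nondecreasing. Under the law of $\omega$, the process $U$ is a martingale. Lemma 1 and Doob's inequality give $\mathbb E\mathcal R_t\le C\theta$ and $\mathbb E\sup_{s\le u\le t}(\alpha U_u)^2\le C\theta$.

We can therefore choose $C_0$, $C_1$ and $y$, independently of $\theta$, so that with probability at least $1-1/128$,

$$
|\ell_s|\le1,\qquad\sup_u|\alpha U_u|\le C_1\sqrt\theta,\qquad\mathcal R_t\le C_1\theta,\qquad\bar Y_t\le y.
$$

Since $rN=C_0\theta$, a first-exit argument shows that for small $\theta$ these bounds keep $|\ell|\le2$ on $[s,t]$. They then give $|\ell_t-\ell_s-\alpha U_t|\le C_2\theta$, with $C_2$ independent of $\theta$.

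With probability at least $1/128$, these bounds hold for both histories and the event in (9) occurs. As $\ell_s=\ell_s'$, we obtain

$$
|\ell_t-\ell_t'|\ge\frac\eta{12}\sqrt{\theta/G}-2C_2\theta.
$$

Fix $\theta$ small enough that the right side is positive. Both log-odds lie in $[-2,2]$, so property 3 follows. ∎

*Proof of the lower bound in Theorem 1.* Let $n=\max\{n_0,\lceil4d\rceil\}$ for a large constant $n_0$, and take the model of Lemma 4. Fix $\pi\in\Pi_{p,\Lambda}$. Either $p\le n$ or $\Lambda\le e^{n/4}$.

By Lemma 3, there is an integer $R\ge2\bar q$ such that $|a|\ge1$ on $[R-1,R+y]^2$. Fix $t\ge2N$. A *burst* consists of $2R$ orders with alternating sides at uniformly distributed ordered times in $(t,t+1/R]$. Let $\tau$ be its last time. If $\bar Y_t\le y$, then $Y_\tau\in[R-1,R+y]^2$.

For a history $\omega$ on $[0,t]$, append a burst and define

$$
\mathcal L(\omega)=\mathbf 1_{\{\bar Y_t\le y\}}\,\mathbb E_{\text{burst},W}\Big(\Phi^c(\tau,S_\tau,q,h(\tau))-\delta^{*c}(q)\Big)^2,
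$$

where $\delta^{*c}(q)$ is the greedy quote at $\tau$.

When $\bar Y_t\le y$, the true law of the next $2R$ orders dominates $1/C$ times the burst law. Given the orders and $W$, the inventory at the end of a burst equals $q$ with probability at least $1/C$. Indeed, it suffices to fill exactly the orders needed to reach $q$, and fill probabilities are bounded away from zero and one. The next order has side $c$ with probability at least $1/C$. Hence (4) gives

$$
\mathbb E\sum_{t<\tau_j\le t+1}A_j(Q_{\tau_j},\delta_j)\ge\mathbb E\mathcal L/C.\tag{10}
$$

Apply Lemma 4 with $L'=\max(L-2R,0)$ and rates specified below. Append the same burst to both histories and use the same $W$. On the event of the lemma, (8) gives $|m_\tau-m_\tau'|\ge\epsilon-C\alpha$, while $|Y_\tau-Y_\tau'|\le2ne^{-N}$. By Lemma 3, the two greedy quotes differ by at least $\epsilon\alpha/2$ when $n_0$ is large.

We claim that the two quotes of $\pi$ differ by at most $\epsilon\alpha/4$.

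- If $p\le n$, include all side-$+$ rates of $\pi$ among the $n$ rates. The two feature vectors then coincide.
- If $\Lambda\le e^{n/4}$, use the rates $1/N,\dots,n/N$. For an age $x\in[N,2N]$, the number $z=e^{-x/N}$ satisfies $|z-1/2|\le3/8$. For every $\beta>0$, the function $z^{\beta N}$ is holomorphic and bounded by one on $|z-1/2|<1/2$. Its degree-$n$ Taylor polynomial at $1/2$ thus has error at most $3(3/4)^n$ at these points. Since $H(x)=H(x')$, the sums of this polynomial over the moved orders agree. Every feature therefore changes by at most $12n(3/4)^n$. The claim follows for large $n_0$, because $3e^{1/4}/4<1$.

Thus $\mathcal L(\omega)+\mathcal L(\omega')\ge\epsilon^2\alpha^2/32$ with probability at least $1/128$. One of the two terms is at least $\epsilon^2\alpha^2/64$ with probability at least $1/256$. Under the true law, this probability is at least $1/512$.

Sum (10) over the integers $t\in[2N,T-1]$. Lemma 2(b) gives

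$$
\operatorname{Reg}_T^g(\pi)\ge(T-2N-1)\alpha^2/C-C.
$$

Both $N$ and $\alpha^{-2}$ are of order $d$, which proves the lower bound. ∎

### 4.3 The upper bound

*Proof of the upper bound in Theorem 1.* For each large integer $n$, we construct a policy with $n$ filters, Lipschitz constant at most $e^{Cn}$ and regret at most $C(1+T/n)$. Taking $n=\lfloor d/C\rfloor$ then proves the bound for large $d$. For bounded $d$, constant quotes suffice by Lemma 2(b).

**Step 1: a forgetful flow model.** Divide time into blocks $(s,s+w]$ of length $w=\lfloor n/C_3\rfloor$. By Lemma 1, we can fix $C_3\ge1$ so that a block has more than $n$ orders with probability at most $Ce^{-\vartheta n/2}$. Let $\underline u$ be the last point of the grid $n^{-2}\mathbb Z$ strictly before $u$. Within a block, put

$$
\tilde Y_u^c=\sum_{s<\tau_i\le\underline u,\ c_i=c}e^{-(\underline u-\underline{\tau_i})}\le3Y_{u-}^c.
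$$

Consider the auxiliary process in which the regime is redrawn uniformly at each block start, switches at rate $r$, and produces intensities $1+\alpha_{Z_{\underline u}}\tilde Y_u^c$. Let $\hat\lambda$ be its observed intensities.

Given the regime path, the likelihood depends on the orders only through their *counts* by side and grid interval. So the greedy quotes $\hat\delta_j(q)$ depend only on $\tau_j$, $q$ and the counts so far in the current block.

Relative entropy decreases when the regime path is forgotten. Applying this conditionally on the orders up to $s$ gives

$$
\mathbb E\int_s^{s+w}\sum_c\operatorname{kl}(\lambda_u^c,\hat\lambda_u^c)\,du\le\log2+\mathbb E\int_s^{s+w}\sum_c\big(\alpha_{Z_u}Y_u^c-\alpha_{Z_{\underline u}}\tilde Y_u^c\big)^2du.
$$

If $(\underline u,u]$ contains no switch and no order, the last difference is at most $Y_s^ce^{-(u-s)}+2n^{-2}Y_u^c$ in absolute value. The contrary event has probability $O(n^{-2})$, and on it the difference is at most $3Y_u^c$. Lemma 1 and Cauchy–Schwarz bound the right side by $C$. By Lemma 2(c),

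$$
\mathbb E\sum_{\tau_j\le T}\max_qA_j(q,\hat\delta_j(q))\le C(1+T/n).\tag{11}
$$

**Step 2: typical buffers.** Put $\zeta=n^{-6}$. Call a finite set of times *regular* if:

1. its points are at least $\zeta$ from each other and from the grid;
2. every interval of length $u$ contains at most $C_4(u+\log n)$ of them.

Call a block *typical* if it has at most $n$ orders, the orders in $[s-n,s+w]$ are regular, and either $s\le n$ or $[s-n,s]$ contains at least $n$ orders.

A block is atypical with probability $O(n^{-2})$. Indeed, in $[s-n,s+w]$ the expected number of orders within $\zeta$ of the grid is $O(n^3\zeta)$. The expected number with a predecessor within $\zeta$ is $O(n\sqrt\zeta)$, by Cauchy–Schwarz. For large $C_4$, the second condition follows from Lemma 1 and a union bound over the $O(n^2)$ intervals with integer endpoints. Finally, for $s>n$, the count in $[s-n,s]$ dominates a Poisson variable of mean $2n$.

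By Cauchy–Schwarz again, each block contributes $O(1)$ to the expected number of orders in atypical blocks.

Take $L=n$. Call a buffer of at most $n$ orders ending at time $t$ *admissible* if it is regular and all its ages are at most $2n$. At any order in a typical block, the buffer is admissible and contains all orders of that block so far.

**Step 3: stable decoding.** Take $\beta_i^c=i/n$ for $i\le n$. We claim that two admissible buffers at time $t$ have equal counts if their features differ by at most $\epsilon_n=e^{-C_5n}$, for $C_5$ large.

Fix a side, with ages $x_l$ in the first buffer. Pad the numbers $z_l=e^{-x_l/n}$ with zeros to length $n$, and set $f(z)=\prod_l(z-z_l)$. Define $\tilde f$ in the same way from the second buffer. We have

$$
\prod_l(1-z_lv)=\exp\Big(-\sum_{i\le n}h_i^cv^i/i\Big)\pmod{v^{n+1}}.
$$

So the coefficients of $f$ and $\tilde f$ differ by at most $2^n(e^{n\epsilon_n}-1)$ in $\ell^1$, and $|f-\tilde f|\le4^{n+1}n\epsilon_n$ on $[0,2]$.

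For each buffered age $x_l$, the polynomial $f$ has opposite signs at the two points $z=e^{-x/n}$ with $x=x_l\pm\zeta/3$. The $i$th nearest age to such an $x$ is at distance at least $\zeta/3$. By regularity, this distance is at least $i/(4C_4)$ once $i\ge2C_4\log n$. Each zero root contributes a factor of at least $e^{-3}$ to $|f(z)|$, and the root for age $x_{l'}$ contributes at least $e^{-3}|x-x_{l'}|/n$. Hence

$$
|f(z)|\ge e^{-3n}\Big(\frac\zeta{3n}\Big)^{2C_4\log n}\frac{n!}{(4C_4n)^n}\ge e^{-Cn}.
$$

For large $C_5$, the polynomial $\tilde f$ changes sign between the same two points. So the second buffer has a same-side order within $\zeta/3$ of each order of the first, and conversely. By regularity, this matching is a bijection that preserves grid intervals. The claim follows.

**Step 4: the policy.** Let $\Lambda_n=\bar\delta/\epsilon_n$, and use McShane's extension formula

$$
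\Phi^c(t,q,h)=\min\Big\{\bar\delta,\ \inf_B\big(\hat\delta^c(t,q,B)+\Lambda_n|h-h(B)|_\infty\big)\Big\}.
$$

Here $B$ ranges over the admissible buffers at time $t$, and $\hat\delta^c(t,q,B)$ is the quote of Step 1 for the counts of $B$. These buffers form finitely many compact polytopes cut out by inequalities linear in $t$ and the order times, so $\Phi$ is Borel.

The map $\Phi$ is $\Lambda_n$-Lipschitz in $h$ and takes values in $[\underline\delta,\bar\delta]^2$. By Step 3, it equals $\hat\delta_j$ at every order in a typical block. Since $A_j\le C$, Step 2, (11) and Lemma 2(b) give regret at most $C(1+T/n)$. ∎

## 5 Conclusion

In the two-regime model of Section 3.1, under Assumption 1, exponentially filtered policies have worst-case long-run regret of order $1/\min\{p,\log\Lambda\}$ per unit time. This holds although one filter represents the kernel of each regime exactly. Kernel approximation error alone therefore cannot control the regret of HSN when the regime is hidden.

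The result is a worst-case statement with large constants, and it does not conflict with the short-horizon experiments of [1]. The hard model approaches Poisson flow as $\min\{p,\log\Lambda\}$ grows, and we have not determined the rate for a fixed pair of regimes. Two further questions are whether the upper bound can be attained with $L=\infty$, and whether Proposition 1 extends to the complex decay rates of general linear state-space models.
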